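# ON THE ESTIMATION OF ARBITRARY EXPONENTIAL FAMILIES IN EXPECTED DIVERGENCE

Claude

*Autonomous unpublished manuscript*

We study estimates $\widehat P_n$ of a distribution $P$ belonging to a known, but otherwise arbitrary, exponential family with $d$ parameters. The error is the expected Csiszár divergence $\mathsf E\,D_\phi(\widehat P_n,P)$, where $\phi$ is locally quadratic at 1. For $d\ge2$ this error can be made to tend to zero, uniformly over all families and all parameter values, if and only if $\phi(0)$ is finite and $\phi$ grows at most polynomially. In that case we construct an estimate with error at most $C_\phi d\ln(2d)/n$ for $n\ge C_\phi d\ln(2d)$. The parametric order $d/n$ is unattainable for the $\chi^2$-divergence and for all power divergences of order greater than 1: for large $d$ and $n\ge d\ln\ln d$, there is a family in which every estimate has worst-case error at least $c_\phi d\ln\ln d/n$.

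Keywords: Exponential families, Divergences of Csiszár, Expected divergence errors, Chi-square divergence, Minimax risk, Rao–Blackwell estimates

AMS Classification: 62B10, 62G07, 62C20

## 1 Introduction, basic concepts and auxiliary results

Let $X_1,\dots,X_n$ be independent observations with distribution $P$ on $(\mathcal X,\mathcal A)$. We measure the error of an estimate $\widehat P_n$ by the divergence of Csiszár (1967),

$$D_\phi(\widehat P_n,P)=\int p\,\phi\Big(\frac{\widehat p_n}{p}\Big)\,dQ, \tag{1}$$

where $\phi$ is convex and lower case letters denote densities with respect to a dominating measure $Q$. The function $h(t)=t\ln t-t+1$ gives the information divergence $I$. The functions $(t-1)^2$ and $(\sqrt t-1)^2$ give $\chi^2$ and the squared Hellinger distance $H^2$, which satisfies $H^2\le I$.

Consistency in such errors was developed for modified histograms by Barron et al. (1992), Györfi et al. (1998) and Berlinet et al. (1998). Hobza (n.d.) considered divergences restricted to a partition with $m$ cells. By his Remark 3, for $\phi$ smooth near 1 the ordinary histogram is consistent in the expected restricted divergence if

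$$\phi(0)<\infty\qquad\text{and}\qquad \phi(t)=O(t^k)\ \text{ as } t\to\infty\ \text{ for some } k\in\mathbb N. \tag{2}$$

He assumes that all cell probabilities are at least of order $m^{-\beta}$ and that $m^{1+\beta}/n\to0$, where $\beta\ge1$. The sample size is thus more than quadratic in $m$.

The positive distributions on $m$ cells form an exponential family with $m-1$ parameters. We ask what remains true for every exponential family. Let $Q$ be a probability measure, let $T:\mathcal X\to\mathbb R^d$ be measurable, and put

$$\mathcal E=\{P_\theta:\theta\in\Theta\},\qquad p_\theta=e^{\theta\cdot T-\Lambda(\theta)},\qquad \Lambda(\theta)=\ln\int e^{\theta\cdot T}dQ,\qquad\Theta=\{\Lambda<\infty\}. \tag{3}$$

We call $\mathcal E$ a family with $d$ parameters. We assume no minimality, steepness or moment condition, and $\theta$ is not confined to a compact set. The quantity of interest is

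$$R_\phi(d,n)=\sup_{\mathcal E}\ \inf_{\widehat P_n}\ \sup_{P\in\mathcal E}\ \mathsf E\,D_\phi(\widehat P_n,P), \tag{4}$$

where the first supremum is over all families with $d$ parameters.

The estimates in (4) may take values outside $\mathcal E$, and this freedom is necessary. For the densities $\theta e^{-\theta x}$ on $(0,\infty)$ we have $\chi^2(P_{\widehat\theta},P_\theta)=\infty$ whenever $\widehat\theta\le\theta/2$. For any point estimate $\widehat\theta$, this event has positive probability once $\theta$ is large.

The bounds known to us that hold in all exponential families concern bounded divergences. Vapnik–Chervonenkis (VC) arguments give the order $\sqrt{d/n}$ in total variation (Devroye and Lugosi (2001)) and the order $d/n$, up to a logarithmic factor, in $H^2$ (Baraud et al. (2017), Baraud and Birgé (2018)).

For unbounded divergences the results are more special. Kamath et al. (2015) and Agrawal (2020) treat the multinomial family. Barron and Sheu (1991) obtain rates in probability for bounded log-densities. They need growth conditions such as $d^2/n\to0$, which also appears in the normal approximation of Portnoy (1988). The deviation bounds of Maillard (2017) and Chowdhury et al. (2023) involve quantities depending on the family and the parameter. Le Priol et al. (2021) point out the lack of general finite-sample bounds on $\mathsf E\,I(P,\widehat P_n)$ for likelihood estimates.

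We show that (2) is the exact condition for uniform consistency in all exponential families, and that a nearly linear number of observations suffices. We also show that a linear number does not suffice for $\chi^2$. Table 1 summarizes the outcome.

| Error | Order of $R_\phi(d,n)$ |
|---|---|
| $H^2(\widehat P_n,P)$, $I(\widehat P_n,P)$ | $d/n$ |
| $\chi^2(\widehat P_n,P)$, power divergences of order $a>1$ | between $d\ln\ln d/n$ and $d\ln d/n$ |
| $I(P,\widehat P_n)$, $\chi^2(P,\widehat P_n)$, $J$-divergence | $\infty$ |

Table 1: Worst-case minimax errors for large $d$ and $n\ge C_\phi d\ln d$.

Throughout, $r=d+1$ and $\mathcal H$ is the linear span of $1,T_1,\dots,T_d$, so that $\dim\mathcal H\le r$. The letters $C,c$ denote positive absolute constants which may change from line to line. A subscript $k$ or $\phi$ indicates dependence on $k$ or $\phi$ alone. All data-dependent choices below are made in finite-dimensional spaces and can be made measurably by the usual selection theorem. Null sets cause no difficulty because all members of $\mathcal E$ are equivalent to $Q$.

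Our construction starts from a preliminary estimate, which is built in the Appendix.

**Proposition 1** *For $n\ge Cr$ there is an estimate $\overline P$ with a density of the form $\overline p=e^{\overline v}\,\mathbf 1_F$, where $\overline v\in\mathcal H$ and $F\in\mathcal A$, such that*

$$\mathsf E\exp\{c\,n\,I(\overline P,P)\}\le e^{Cr}\qquad\text{for all }P\in\mathcal E. \tag{5}$$

Such a bound gives no control of $\chi^2$, since it allows $p$ to be exponentially smaller than $\overline p$ on a small set. Detecting such sets is the main problem of the paper.

We shall also use two familiar properties of leverage scores (cf. Cohen et al. (2015)). For a linear space $E$ of vectors with finitely many coordinates and a set $B$ of coordinates, put

$$q_i(B)=\sup\Big\{v_i^2:\ v\in E,\ \sum_{j\in B}v_j^2\le1\Big\}\in[0,\infty]. \tag{6}$$

**Lemma 1** *If $\dim E\le r$ then*

$$\sum_{i\in B}q_i(B)\le r\qquad\text{and}\qquad\min\{1,q_i(B)\}\le2q_i(B\cup\{i\}). \tag{7}$$

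Proof. The numbers $q_i(B)$, $i\in B$, are the diagonal entries of the orthogonal projection onto the restriction of $E$ to $B$. This gives the first inequality. If $v$ is admissible in (6), then $q_i(B\cup\{i\})\ge v_i^2/(1+v_i^2)$, which gives the second. □

## 2 Main results

**$\phi$-assumptions**

The function $\phi$ is finite and convex on $(0,\infty)$, and $\phi(0)=\lim_{t\downarrow0}\phi(t)$. The ratio $\phi(t)/(t-1)^2$ is bounded above and below by positive constants in a punctured neighborhood of 1.

Such a function vanishes at 1, is positive elsewhere, and is monotone on each side of 1.

**Theorem 1** *Let $k\in\mathbb N$. For every exponential family $\mathcal E$ with $d$ parameters and every $n\ge C_kd\ln(2d)$ there is an estimate $\widehat P_n\ll Q$ such that, for all $P\in\mathcal E$,*

$$\mathsf E\Big(\frac{\widehat p_n(x)}{p(x)}\Big)^k\le C_k\qquad\text{for $Q$-almost all }x, \tag{8}$$

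*and, for every $\phi$ satisfying the $\phi$-assumptions and (2) with this $k$,*

$$\mathsf E\,D_\phi(\widehat P_n,P)\le C_{\phi,k}\,\frac{d\ln(2d)}{n}. \tag{9}$$

**Theorem 2** *Let $\phi$ satisfy the $\phi$-assumptions and let $d\ge2$. Then $R_\phi(d,n)\to0$ as $n\to\infty$ if and only if (2) holds. If (2) fails then $R_\phi(d,n)=\infty$ for every $n$.*

**Theorem 3** *Let $\phi$ satisfy the $\phi$-assumptions, and let $\phi(t)\ge t^a$ for some $a>1$ and all large $t$. For every $d\ge C_\phi$ there is an exponential family $\mathcal E$ with $d$ parameters on a finite set such that, for all $n\ge d\ln\ln d$ and all estimates $\widehat P_n$,*

$$\sup_{P\in\mathcal E}\mathsf E\,D_\phi(\widehat P_n,P)\ge c_\phi\,\frac{d\ln\ln d}{n}. \tag{10}$$

**Remark 1** If $\phi\le C_\phi h$ then Proposition 1 gives $R_\phi(d,n)\le C_\phi d/n$ for $n\ge Cr$. The classical Hellinger lower bound for the multinomial family shows that this order is exact. Thus Theorem 3 separates $\chi^2$ from $I$, although the two are locally proportional.

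**Remark 2** By (8), $\widehat p_n(x)/u$ is a lower confidence bound for $p(x)$ with error probability at most $C_ku^{-k}$. Neither this constant nor the required sample size depends on $x$, $\theta$, $Q$ or $T$.

**Remark 3** We do not know whether the true factor in the second row of Table 1 is $\ln\ln d$, $\ln d$ or something in between. The constants are not optimized, and no computational efficiency is claimed.

The idea behind Theorem 1 is as follows. The conditional law of $X_1$ given $\sum T(X_i)$ is the classical Rao–Blackwell unbiased estimate of $P$ (cf. Kolmogorov (1950)). It may be useless, because the sum may determine the whole sample. We condition instead on a rounded sum. The rounding is fine enough to retain unbiasedness up to a constant factor, and coarse enough to have entropy $O(d\ln(2d))$. As in Csiszár (1984), small entropy forces the conditional law of one observation to be close to $P$. A minimum of independent copies then turns the first moment bound into higher moment bounds.

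The first step provides coordinates for the rounding.

**Lemma 2** *Let $\overline P$ have a density $e^{\overline v}\mathbf 1_F$ with $\overline v\in\mathcal H$, and let $m\ge12r$ be an integer. There are a set $A\subset F$ with $\overline P(A)\ge3/4$ and at most $r$ functions $v_j\in\mathcal H$, none of them depending on $P$, with the following properties. Put $P_0=\overline P(\cdot|A)$. If $P\in\mathcal E$, $P_A=P(\cdot|A)$ and $I=I(\overline P,P)<\infty$, then*

*(a) $I(P_0,P)\le6I+12r/m$ and $p_0\le\frac43e^{5+10mI}p$;*

*(b) on $A$ we have $\ln(p/\overline p)=\sum_ja_jv_j$ with $|a_j|\le2(1+2mI)$;*

*(c) $|v_j|\le5$ on $A$ and $\int v_j^2\,dP_A\le20/m+50I(P_0,P)$.*

Proof. The convex function $\rho(u)=\sqrt{1+u^2}-1$ satisfies

$$u^2=\rho(u)(\rho(u)+2),\qquad\Big(\sum_iu_i^2\Big)^{1/2}\le1+\sum_i\rho(u_i),\qquad\rho(u)\le2(e^u-1-u).$$

The second relation follows from the first, and the third follows by comparing derivatives. Define

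$$\mathcal B=\Big\{v\in\mathcal H:\ m\int\rho(v)\,d\overline P\le1\Big\},\qquad A=\Big\{x\in F:\ \sup_{v\in\mathcal B}|v(x)|\le5\Big\}.$$

Let $Z_0,\dots,Z_m$ be independent with law $\overline P$, and let $E=\{(v(Z_i))_{i=0}^m:v\in\mathcal H\}$. By Lemma 1 and symmetry, the event $q_0(\{1,\dots,m\})>1$ has probability at most $2r/(m+1)$.

If $Z_0\in F\setminus A$, some $v\in\mathcal B$ has $|v(Z_0)|>5$. With conditional probability at least $3/4$ we have $\sum_{i\ge1}\rho(v(Z_i))\le4$. Then $\sum_{i\ge1}v(Z_i)^2\le25$, and the event above occurs. Hence

$$1-\overline P(A)\le3r/m\le1/4 .$$

Let $\ell=\ln p-\overline v\in\mathcal H$. Then $\int\rho(\ell)\,d\overline P\le2(P(F)-1+I)\le2I$, so convexity gives $\ell/(1+2mI)\in\mathcal B$. Therefore $|\ell|\le5+10mI$ on $A$, which proves the second part of (a).

Put $\alpha=\overline P(A)$ and $\beta=P(A)$. The chain rule gives $I(P_0,P_A)\le I/\alpha$. Together with $x\ln(x/y)\ge-y/2$ and $1-\beta\le\ln(1/\beta)$, it also gives

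$$I\ge\alpha\ln\frac\alpha\beta+(1-\alpha)\ln\frac{1-\alpha}{1-\beta}\ge-(1-\alpha)+\Big(\alpha-\frac12\Big)\ln\frac1\beta .$$

The first part of (a) now follows from

$$I(P_0,P)=I(P_0,P_A)+\ln(1/P(A)). \tag{11}$$

The restrictions to $A$ of the members of $\mathcal B$ form a bounded subset of their linear span. Choose among them a basis $(v_j)$ of this span whose absolute determinant is at least half of the supremum. By Cramer's rule, every member of $\mathcal B$ is represented on $A$ with coefficients of modulus at most 2. This proves (b).

Finally, $v_j^2\le7\rho(v_j)$ on $A$, so $\int v_j^2\,dP_0\le10/m$. The inequality $p_A\le2p_0+2(\sqrt{p_A}-\sqrt{p_0})^2$, together with $H^2\le I$ and (11), yields (c). □

For a nonnegative function $f$ write $I(f,P)=\int p\,h(f/p)\,dQ$. This is the information divergence when $f$ is a probability density, and $I(0,P)=1$.

**Lemma 3** *For $n\ge Cr$ there is a data-dependent function $f$, equal either to a probability density or to zero, such that for all $P\in\mathcal E$*

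$$\mathsf Ef(x)\le Cp(x)\quad Q\text{-a.e.},\qquad\mathsf E\exp\{c\,n\,I(f,P)\}\le\exp\{Cr\ln r\}. \tag{12}$$

Proof. Let $N=\lfloor n/3\rfloor$. Compute $\overline P$ from the first $N$ observations and apply Lemma 2 with $m=N$. By (5), the variable $V=r+NI(\overline P,P)$ satisfies

$$\mathsf Ee^{c_0V}\le e^{Cr} \tag{13}$$

for an absolute constant $c_0\in(0,1)$. By Lemma 2 and (11),

$$|a_j|\le CV,\qquad N\int v_j^2\,dP_A\le CV,\qquad N\ln(1/P(A))\le CV. \tag{14}$$

Let $\mathsf E'$ denote conditional expectation given the first $N$ observations.

*Construction.* Call the next $2N$ observations successful if at least $N$ of them fall in $A$. If they are not, put $f=0$. Otherwise let $Y_1,\dots,Y_N$ be the first $N$ of them in $A$. Conditionally on success, these are independent with law $P_A$. Put

$$S_j=\sum_{i=1}^Nv_j(Y_i),\qquad W=(\lfloor S_j/\delta\rfloor)_j,\qquad\delta=c_1/r^2 .$$

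By (14), the absolute constant $c_1\le1$ can be chosen so that

$$\omega:=\delta\sum_j|a_j|\le c_0V/r .$$

Let $B_w\subset A^N$ be the set on which $W=w$, and let $\pi(w)=P_A^N(B_w)$. The set $B_w$ is invariant under permutations. Since $P_0$ and $P_A$ are equivalent, $P_0^N(B_W)>0$ almost surely. Define $f$ as the density of the first coordinate under $P_0^N(\cdot|B_W)$. This definition does not involve $P$.

*The first moment.* By Lemma 2(b), $\ln(dP_A^N/dP_0^N)$ equals $\sum_ja_jS_j$ plus a constant. It therefore oscillates by at most $\omega$ on each $B_w$, and so

$$P_0^N(\cdot|B_w)\le e^\omega P_A^N(\cdot|B_w)\le\frac{e^\omega}{\pi(w)P(A)^N}\,P^N. \tag{15}$$

Take first marginals in the first inequality and average them with the weights $\pi(w)$. By Markov's inequality, success has probability at most $2P(A)$. Hence

$$\mathsf E'f\le2P(A)\,e^\omega p_A\le2e^\omega p .$$

By (13) and Jensen's inequality, $\mathsf Ee^\omega\le(\mathsf Ee^{c_0V})^{1/r}\le C$. This proves the first part of (12).

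*The divergence.* The information divergence of a joint law from a product law is at least the sum of the divergences of the marginals. On success, (14) and (15) therefore give

$$N\,I(f,P)\le\ln(1/\pi(W))+CV. \tag{16}$$

Let $\mu_j=N\int v_j\,dP_A$ and $\kappa(w)=(10r)^{-1}\sum_j|\delta w_j-\mu_j|$. Summing geometric series, we get $\sum_we^{-\kappa(w)}\le(Cr/\delta)^r$.

The centered summands of $S_j$ are bounded by 10. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ and (14) show that $e^{|S_j-\mu_j|/10}$ has mean at most $2e^{CV}$ under $P_A^N$. By convexity, $\sum_w\pi(w)e^{\kappa(w)}\le e^{CV}$. The Schwarz inequality now yields

$$\sum_w\sqrt{\pi(w)}\le\exp\{Cr\ln r+CV\}.$$

The left side is the mean of $\pi(W)^{-1/2}$ given success. On failure $I(f,P)=1$, and the probability of failure is at most

$$e^{-N}\big(1+(e-1)(1-P(A))\big)^{2N}\le e^{-N+CV}.$$

Combining these bounds with (16), we obtain

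$$\mathsf E'e^{NI(f,P)/2}\le\exp\{Cr\ln r+C_2V\}$$

with an absolute constant $C_2\ge1$. Raise this to the power $c_0/C_2$, apply Jensen's inequality on the left, and use (13). This proves the second part of (12). □

**Proof of Theorem 1.** Put $\Psi(t)=(t-1)^2(1+t)^k$. Every $\phi$ in the statement satisfies $\phi\le C_{\phi,k}\Psi$, so it suffices to prove (9) with $\Psi$ in place of $\phi$.

Let $K=k+3$, and take $K+1$ disjoint blocks of $\lfloor n/(K+1)\rfloor$ observations. Lemma 3, applied to the first $K$ blocks, gives independent functions $f_1,\dots,f_K$. Apply Proposition 1 and Lemma 2 with $m=12r$ to the last block, and write $p_*$ for the resulting density $p_0$. For $n\ge C_kr$, Lemma 2(a) and (5) give

$$\mathsf E\sup_x\,(p_*(x)/p(x))^{k+2}\le C_ke^{Cr}. \tag{17}$$

Define

$$f=\min_{j\le K}f_j,\qquad\sigma=\int f\,dQ\le1,\qquad\widehat p_n=\begin{cases}f/\sigma&\text{if }\sigma\ge1/2,\\ p_*&\text{otherwise.}\end{cases}$$

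Write $t=f/p$ and $t_j=f_j/p$. For almost every $x$ and all $u\ge1$, independence and (12) imply

$$\Pr\{t(x)>u\}\le(C/u)^{k+2}\Pr\{t_1(x)>u\}. \tag{18}$$

In particular $\mathsf E\,t(x)^k\le C_k$. For $u\ge1$ we have $\Psi'(u)u^{-k-2}\le C_k\ln u=C_kh'(u)$. Integrating (18) against $\Psi'(u)\,du$ therefore gives

$$\mathsf E\,\Psi(t)\mathbf 1_{\{t>1\}}\le C_k\,\mathsf E\,h(t_1).$$

If $t\le1$ then $\Psi(t)\le2^{k+1}h(t)\le2^{k+1}\sum_jh(t_j)$. Hence, by (12) and Jensen's inequality,

$$\mathsf E\int\Psi(t)\,dP\le C_k\,\frac{r\ln r}{n}. \tag{19}$$

For $\sigma\in[1/2,1]$ we have

$$\Psi(t/\sigma)\le2^{k+2}(t-\sigma)^2(1+t)^k\le C_k\big(\Psi(t)+(1-\sigma)^2\big),$$

because $(1+t)^k\le3^k+\Psi(t)$. Moreover, $(1-\sigma)^2\le\int(t-1)^2dP\le\int\Psi(t)\,dP$. Thus the event $\sigma\ge1/2$ contributes no more than is allowed in (8) and (9).

It remains to treat the event $\sigma<1/2$. We have

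$$1-\sigma\le\sum_j\int(1-t_j)_+\,dP\le\sum_j\sqrt{2I(f_j,P)} .$$

So $\sigma<1/2$ forces $I(f_j,P)>1/(8K^2)$ for some $j$. By (12), this has probability at most $e^{-c_kn}$ when $n\ge C_kr\ln r$. The event is independent of $p_*$. By (17), its contribution to (8) and (9) is at most $C_ke^{Cr-c_kn}\le C_k/n$. Since $r\ln r\le2d\ln(2d)$, the proof is complete. □

**Proof of Theorem 2.** Sufficiency follows from Theorem 1. For necessity it is enough to find families with at most two parameters, since $T$ can be padded with zeros.

Suppose that $\phi$ is not polynomially bounded, and take the Bernoulli family. Fix any sample. The estimate computed from it gives mass at least $1/2$ to one of the two points. If this point has true probability $\varepsilon<1/2$, the expected error is at least $\varepsilon^{n+1}\phi(1/(2\varepsilon))$. This is unbounded in $\varepsilon$.

Suppose that $\phi(0)=\infty$. On $\{0,1,2,\dots\}$ let $Q\{j\}$ be proportional to $e^{-j^2}$, and let $T(j)=(\mathbf 1_{\{j\ge1\}},j)$. For $\theta=(-i^2,2i)$ with $i\in\mathbb N$ we have $P_\theta\{0\}=P_\theta\{i\}\ge1/3$. Let $\widehat P$ be the estimate computed from a sample of $n$ zeros. Then $\widehat P\{i\}\to0$ as $i\to\infty$. For large $i$ the expected error is at least $3^{-n-1}\phi(3\widehat P\{i\})$, which tends to infinity. □

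For Theorem 3 we build a family in which any single point can be made very improbable while the other points are changed only slightly. These slight changes would normally be detected. We hide them by adjusting the prior distribution of nuisance parameters, in the spirit of the moment matching of Lepski et al. (1999).

For a large integer $m$ put

$$J=\lfloor\tfrac15\ln\ln m\rfloor,\qquad L=\lfloor e^{-50}J\rfloor,\qquad M=(\ln m)^2,\qquad\eta=3M\sqrt{(\ln m)/m}. \tag{20}$$

Given $t\in[1,2]^L$, define for $y\in\{0,1,\dots\}^L$

$$|y|=\sum_zy_z,\qquad s_y=L+t\cdot y,\qquad\mu(y)\propto\frac1{s_y\prod_zy_z!},$$

where $\mu$ is normalized to be a probability distribution.

**Lemma 4** *For all large $m$ there is $t\in[1,2]^L$ with the following property. For every $u\in[-\eta,\eta]^L$ there is a continuous function $\zeta:(0,\infty)\to[-\frac12,\frac12]$ such that*

$$\varrho(y)=e^{u\cdot y}\int_0^\infty(1+\zeta(\tau))\,s_ye^{-s_y\tau}d\tau\qquad\text{satisfies}\qquad\sum_y\mu(y)(\varrho(y)-1)^2\le\frac1{m\ln m}.$$

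Proof. The set $\mathcal Y=\{y:|y|\le J\}$ has $K\le2^{J+L}\le(\ln m)^{0.28}$ elements. If $t$ is uniform on $[1,2]^L$ and $y\ne y'$, then $|t\cdot(y-y')|<K^{-2}$ has probability at most $2K^{-2}$. So we can fix $t$ for which this happens for no pair in $\mathcal Y$. Since $s_y\le3J$ on $\mathcal Y$, the numbers $\lambda_y=\ln s_y$, $y\in\mathcal Y$, are at least $(3JK^2)^{-1}$ apart.

For $y\in\mathcal Y$ put

$$G_y(\lambda)=\prod_{y'\in\mathcal Y\setminus\{y\}}\cos\frac{\pi(\lambda-\lambda_y)}{2(\lambda_{y'}-\lambda_y)} .$$

This function is bounded by 1, equals 1 at $\lambda_y$, and vanishes at the other $\lambda_{y'}$. It is a convex combination of exponentials $e^{-i\omega(\lambda-\lambda_y)}$ with $|\omega|\le5JK^3$. Let $\zeta_y(\tau)$ be the real part of the same convex combination of the functions $e^{i\omega\lambda_y}\tau^{i\omega}/\Gamma(1+i\omega)$. The identities

$$\int_0^\infty\tau^{i\omega}se^{-s\tau}d\tau=\Gamma(1+i\omega)s^{-i\omega},\qquad|\Gamma(1+i\omega)|^{-2}=\frac{\sinh\pi\omega}{\pi\omega}$$

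show that

$$\int_0^\infty\zeta_y(\tau)se^{-s\tau}d\tau=G_y(\ln s),\qquad|\zeta_y|\le e^{8JK^3}=m^{o(1)}.$$

Take $\zeta=\sum_{y\in\mathcal Y}(e^{-u\cdot y}-1)\zeta_y$. The coefficients have modulus at most $2\eta J$, so $|\zeta|\le m^{-1/2+o(1)}\le1/2$. By construction $\varrho=1$ on $\mathcal Y$. Outside $\mathcal Y$,

$$|\varrho(y)-1|\le e^{\eta|y|}-1+2\eta JKe^{\eta|y|}\le4\eta JK\,e^{|y|/2}.$$

Under the law of $L$ independent Poisson(1) variables, $s_y\ge L$ has mean at most $3L$. By Jensen's inequality, $\mu$ is at most three times this law. If $Y$ is Poisson($L$), then

$$\mathsf E\,e^Y\mathbf 1_{\{Y>J\}}\le e^{-49J}\,\mathsf Ee^{50Y}\le\exp\{-49J+Le^{50}\}\le e^{-48J}.$$

Hence

$$\sum_y\mu(y)(\varrho(y)-1)^2\le48\,\eta^2J^2K^2e^{-48J}=O\big(J^2m^{-1}(\ln m)^{-4}\big),$$

which is below $1/(m\ln m)$ for large $m$. □

**Proof of Theorem 3.** *The family.* Let $m=\lfloor(d-1)/2\rfloor$, use the notation (20), and take $t$ from Lemma 4. Put

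$$\mathcal X'=\{1,\dots,m\}\times\{1,\dots,L\},\qquad\mathcal X=\{0\}\cup\mathcal X',$$

and let $Q$ be uniform. The points $(j,z)$ with a given $j$ form the $j$-th block.

Choose unit vectors $\xi_x\in\mathbb R^m$, $x\in\mathcal X'$, whose pairwise inner products have modulus at most $3\sqrt{(\ln m)/m}$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

The coordinates of $T$ are the indicator of 0, the $m$ functions $(j',z)\mapsto t_z\mathbf 1_{\{j'=j\}}$, and the $m$ coordinates of $\xi$. The last $2m$ coordinates vanish at 0. If $d$ is even, add a zero coordinate.

For $x\in\mathcal X'$ put $u^x(x')=-M\,\xi_x\cdot\xi_{x'}$. Then $u^x(x)=-M$ and $|u^x(x')|\le\eta$ for $x'\ne x$. For $\tau\in(0,\infty)^m$ and $u\in\{0\}\cup\{u^x:x\in\mathcal X'\}$, define

$$\nu(0)=2n,\qquad\nu(j,z)=\exp\{-\tau_jt_z+u(j,z)\}.$$

The normalization $P$ of $\nu$ belongs to the family. Since $mL\le n$, the total mass of $\nu$ lies in $[2n,4n]$.

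*Poissonization.* Observe independent Poisson counts $Y_x$ with means $\nu(x)$, $x\in\mathcal X$. If their total is at least $n$, draw $n$ of the observed points at random without replacement and apply the given estimate $\widehat P_n$. Given the parameters and the total, these $n$ points are independent with law $P$. It therefore suffices to find a prior under which the mean error on this event is at least $c_\phi mL/n$.

*The priors.* Under the null prior, $u=0$ and the $\tau_j$ are independent with densities proportional to

$$\exp\Big\{-L\tau_j+\sum_z\nu(j,z)\Big\}. \tag{21}$$

Denote the resulting joint law by $\Pr_0$. The sum in (21) cancels the Poisson normalization. Consequently the count vectors $Y^{(j)}$ of the blocks are independent with law $\mu$. Given $Y^{(j)}=y$, the variable $\tau_j$ is exponential with rate $s_y\ge L$.

Under the prior attached to $x\in\mathcal X'$, let $u=u^x$. For each block $j$ apply Lemma 4 to the restriction of $u^x$ to that block, with the entry at $x$ replaced by 0. This gives $\zeta_j$ and $\varrho_j$. Let the $\tau_j$ be independent, with densities proportional to $1+\zeta_j(\tau_j)$ times (21), where (21) is now computed with $u=u^x$.

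The blocks are again independent. The law of $Y^{(j)}$ is proportional to $\mu(y)\varrho_j(y)$, with the additional factor $e^{-My_x}\le1$ in the block containing $x$. On the event $Y_x=0$, the likelihood ratio of the counts under this prior against the null prior is therefore at least

$$\Pi_x=\prod_{j=1}^m\frac{\varrho_j(Y^{(j)})}{\sum_y\mu(y)\varrho_j(y)} .$$

By Lemma 4, under $\Pr_0$ the variable $\Pi_x$ has mean 1 and variance $O(1/\ln m)$. Also $\Pr_0\{Y_x=0\}\ge e^{-1}$, because $1/s_y$ decreases in each coordinate. So for large $m$ the event

$$\Omega_x=\{Y_0\ge n,\ Y_x=0,\ \Pi_x\ge1/2\}$$

satisfies $\Pr_0(\Omega_x)\ge1/4$ for every $x\in\mathcal X'$.

*The two cases.* Suppose first that, for some $x$, the event $\Omega_x\cap\{\widehat P_n\{x\}>1/(22n)\}$ has null probability at least $1/8$. Under the prior attached to $x$ it has probability at least $1/16$, and there $P\{x\}\le e^{-M}/(2n)$. On this event the point $x$ alone contributes to the error at least

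$$\widehat P_n\{x\}\Big(\frac{\widehat P_n\{x\}}{P\{x\}}\Big)^{a-1}\ge\frac1{22n}\Big(\frac{e^M}{11}\Big)^{a-1}\ge\frac{mL}n,$$

provided $m\ge C_\phi$.

Otherwise, for every $x=(j,z)$, the event $\Omega_x\cap\{\widehat P_n\{x\}\le1/(22n)\}$ has null probability at least $1/8$. Given the counts and the random draw, $\tau_j\le1/2$ with probability at least $1/2$. In that case $P\{x\}\ge1/(11n)$, so $x$ contributes at least $\phi(1/2)/(11n)$. Summing over $x$, the mean error under the null prior is at least $mL\,\phi(1/2)/(176n)$.

Since $mL\ge c\,d\ln\ln d$ for large $d$, (10) holds in both cases. □

## Appendix

Here we prove Proposition 1. We compare densities through bounded transforms of likelihood ratios, as in Baraud et al. (2017) and Baraud and Birgé (2018). We then pass to a limit of approximate maximizers, as in Csiszár and Matúš (2003).

The following standard facts will be used; see Boucheron et al. (2013). Let $(Z_v)$ be a centered Gaussian process.

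(i) $\mathsf E\sup Z_v$ does not decrease when the variances of all increments are increased (Sudakov–Fernique).

(ii) For $\lambda\ge0$ we have $\ln\mathsf Ee^{\lambda\sup Z_v}\le\lambda\,\mathsf E\sup Z_v+\frac12\lambda^2\sup\mathsf EZ_v^2$.

(iii) If $\gamma_i$ are independent standard normal variables and $\mathcal C$ is a class of subsets of an $N$-point set with VC dimension at most $s$, then $\mathsf E\sup_{B\in\mathcal C}\sum_{i\in B}\gamma_i\le C\sqrt{sN}$.

The next lemma bounds an offset Rademacher process in the sense of Liang et al. (2015). Write $\|v\|_*^2=\sum_i\min\{1,v_i^2\}$.

**Lemma 5** *Let $E\subset\mathbb R^{2N}$ be a linear space of dimension at most $r$. Let $g$ be nondecreasing and 1-Lipschitz, with $g(0)=0$ and $|g|\le2$. For independent uniform signs $\varepsilon_j$, the variable*

$$U=\sup_{v\in E}\Big\{\sum_{j=1}^N\varepsilon_j\big(g(v_j)-g(v_{N+j})\big)-\frac{\|v\|_*^2}{80}\Big\}$$

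*satisfies $\mathsf Ee^{cU}\le e^{Cr}$.*

Proof. By convexity we may replace $\varepsilon_j$ by $\sqrt{\pi/2}\,\gamma_j$ with $\gamma_j$ standard normal. Put $Z_v=\sum_j\gamma_j(g(v_j)-g(v_{N+j}))$. We show that for $y\ge r$ and $\lambda\ge0$,

$$\mathsf E\sup_{v\in E,\ \|v\|_*^2\le y}e^{\lambda Z_v}\le2\exp\{2r+C\lambda^2y\}. \tag{22}$$

The lemma follows by taking a small absolute $\lambda$ and summing over the shells $(j-1)r\le\|v\|_*^2<jr$, $j\ge1$.

Call a set $B$ of coordinates regular if $\sum_i\min\{1,q_i(B)\}\le20y$, and put

$$E_B=\Big\{v\in E:\ \|v\|_*^2\le y,\ \sum_{j\in B}v_j^2\le2r\Big\}.$$

Let $B$ be regular and $G=\{i:q_i(B)\le1\}$. By (i),

$$\mathsf E\sup_{E_B}Z_v\le\sqrt2\,\mathsf E\sup_{E_B}\sum_{i\in G}\gamma_iv_i+\sqrt2\,\mathsf E\sup_{E_B}\sum_{i\notin G}\gamma_ig(v_i).$$

For $i\in G$, the coordinate $v_i$ is a linear functional of $(v_j)_{j\in B}$ with norm $\sqrt{q_i(B)}$. The first expectation is therefore at most $\sqrt{2r}\sqrt{20y}$.

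The second sum has at most $20y$ terms, and $g(v_i)=-2+\int_{-2}^2\mathbf 1_{\{g(v_i)>b\}}db$. For each $b$, the sets $\{i:g(v_i)>b\}$ have VC dimension at most $r+1$. By (iii), the second expectation is at most $C\sqrt{ry}$. Since $\mathsf EZ_v^2\le8y$ on $E_B$, fact (ii) gives

$$\mathsf E\sup_{E_B}e^{\lambda Z_v}\le\exp\{r+C\lambda^2y\}. \tag{23}$$

Now draw $B$ at random, including each coordinate independently with probability $\beta=r/(2y)$. Fix $v\in E$ with $\|v\|_*^2\le y$. There are at most $y$ coordinates with $|v_i|>1$, and $B$ avoids them with probability at least $(1-\beta)^y\ge e^{-r}$.

Condition on this event. The mean of $\sum_{j\in B}v_j^2$ is then at most $r/2$. For each remaining coordinate $i$,

$$\beta\,\mathsf Eq_i(B\cup\{i\})=\mathsf E\,\mathbf 1_{\{i\in B\}}q_i(B).$$

By Lemma 1, the mean of $\sum_i\min\{1,q_i(B)\}$ is therefore at most $y+2r/\beta=5y$. Markov's inequality shows that, with unconditional probability at least $e^{-r}/2$, the set $B$ is regular and $v\in E_B$.

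Thus every $e^{\lambda Z_v}$ in (22) is at most $2e^r$ times the average over $B$ of $\mathbf 1_{\{B\text{ regular}\}}\sup_{w\in E_B}e^{\lambda Z_w}$. Together with (23), this proves (22). □

Put $s(u)=\tanh(u/2)$ and $g_a=s+as^2$ for $0\le a\le1/2$. Each $g_a$ has a positive derivative and satisfies the assumptions of Lemma 5. Moreover,

$$s(u)^2\ge\frac{\min\{1,u^2\}}5,\qquad g_{1/2}(u)\le\frac{s(u)}{1-s(u)}=\frac{e^u-1}2. \tag{24}$$

For a set $J$ of $N$ indices and $\theta\in\Theta$ define

$$\Delta_J(\theta)=\inf\Big\{b:\ \sum_{i\in J}g_{1/4}\Big(\ln\frac{p_{\theta'}(X_i)}{p_\theta(X_i)}-b\Big)\le0\ \text{ for all }\theta'\in\Theta\Big\}\in[0,\infty].$$

A finite infimum is attained, by continuity.

**Lemma 6** *If $P=P_\theta$ and $N\ge8r$, then $\mathsf Ee^{cN\Delta_J(\theta)}\le e^{Cr}$ for each fixed $J$.*

Proof. It suffices to show that $\Pr\{\Delta_J(\theta)>b\}\le e^{Cr-cNb}$ for all $b>0$. On this event there is $v\in\mathcal H$ with

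$$\int e^v\,dP=e^{-b},\qquad\sum_{i\in J}g_{1/4}(v(X_i))>0. \tag{25}$$

Consider

$$Y=\sup_{w\in\mathcal H}\Big\{\sum_{i\in J}g_{1/4}(w(X_i))-N\int g_{1/2}(w)\,dP\Big\}.$$

By Jensen's inequality, $\mathsf Ee^{cY}$ does not decrease when the integral is replaced by the average over $N$ further independent observations. We have

$$g_{1/4}(u)-g_{1/2}(u')=g_{3/8}(u)-g_{3/8}(u')-\tfrac18\big(s(u)^2+s(u')^2\big).$$

Random exchange within pairs and Lemma 5 then give $\mathsf Ee^{cY}\le e^{Cr}$. By (24), the event (25) implies $Y\ge N(1-e^{-b})/2$. This proves the required bound for $b\le b_0$, for any fixed absolute constant $b_0$.

Now let $b>b_0$ and $\alpha=e^{2-b}$, with $b_0$ so large that $\alpha\le1/3$. Since $g_{1/4}\le5/4$ and $g_{1/4}(-2)<-0.6$, (25) implies that more than $N/4$ of the observations lie in $\{v>-2\}$. This set has probability at most $\alpha$ and belongs to a class of VC dimension at most $r$.

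Add $\lfloor N/\alpha\rfloor$ independent observations. With conditional probability at least $1/2$, the set contains at most $2N$ of them, and hence at most $3N$ points of the pooled sample. By Sauer's lemma the class has at most $(2eN/(\alpha r))^r\le e^N(2/\alpha)^r$ traces on the pooled sample. After a random permutation, a given trace with at most $3N$ points occupies more than $N/4$ of the first $N$ positions with probability at most $2^N(3\alpha)^{N/4}$. Hence

$$\Pr\{\Delta_J(\theta)>b\}\le2(2e)^N(2/\alpha)^r(3\alpha)^{N/4}\le e^{CN}\alpha^{N/8}\le e^{-Nb/16},$$

if $b_0$ is large enough. □

**Proof of Proposition 1.** We may assume $n=2N$. Write $P=P_{\theta^*}$. A split is a set $J$ containing exactly one index from each pair $\{j,N+j\}$, and $J'$ denotes its complement.

*A concave criterion.* For each split choose $\theta_J$, using only the observations in $J$, such that $\Delta_J(\theta_J)\le\inf_\theta\Delta_J(\theta)+1/N$. The function

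$$\psi(u)=2\ln(1+s(u))=2\ln\frac2{1+e^{-u}}$$

is concave, with $\psi'=1-s$ and $\psi\le2s$. For $w\in\mathcal H$ put

$$G_J(w)=\max_{b\in\mathbb R}\Big\{b+\frac1N\sum_{i\in J'}\psi\big(w(X_i)-\ln p_{\theta_J}(X_i)-b\big)\Big\},\qquad\Gamma_J=\sup_\theta G_J(\ln p_\theta).$$

The functional $G_J$ is concave and satisfies $G_J(w+b)=G_J(w)+b$. Taking $b=0$ in its definition and conditioning on the observations in $J$, we obtain

$$\mathsf Ee^{-NG_J(\ln p)/2}\le\mathsf E\prod_{i\in J'}\frac{p(X_i)+p_{\theta_J}(X_i)}{2p(X_i)}=1. \tag{26}$$

*A bound on $\Gamma_J$.* Fix the sample. Apply Lemma 5 with $g=g_{1/8}$ and $E=\{(v(X_i))_i:v\in\mathcal H\}$. At least half of the splits have $U\le Cr$. For these splits, (24) gives, for all $u\in E$,

$$\sum_{i\in J'}s(u_i)\le\sum_{i\in J}\Big(g_{1/4}(u_i)-\frac{s(u_i)^2}{16}\Big)+Cr. \tag{27}$$

Let $b$ be the maximizer in $G_J(\ln p_\theta)$, and put $u_i=\ln(p_\theta/p_{\theta_J})(X_i)-b$. Then $\sum_{J'}s(u_i)=0$, and so $G_J(\ln p_\theta)\le b$.

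Suppose that $\gamma=b-\Delta_J(\theta_J)$ is positive. Then $\sum_Jg_{1/4}(u_i+\gamma)\le0$, and (27) gives

$$\sum_{i\in J}\Big(g_{1/4}(u_i+\gamma)-g_{1/4}(u_i)+\frac{s(u_i)^2}{16}\Big)\le Cr.$$

Each summand is at least $c\min\{\gamma,1\}$, as one sees by treating $|u_i|\le1$ and $|u_i|>1$ separately. For $N\ge Cr$ it follows that $\gamma\le Cr/N$. Thus at least half of the splits satisfy

$$\Gamma_J\le\Delta_J(\theta^*)+Cr/N. \tag{28}$$

Let $G$ be the average of $G_J$ over the $2^{N-1}$ splits with the smallest $\Gamma_J$. Put

$$\Gamma=\sup_\theta G(\ln p_\theta),\qquad\epsilon(\theta)=\Gamma-G(\ln p_\theta).$$

By (28),

$$\epsilon(\theta^*)\le\frac{Cr}N+\frac2{2^N}\sum_J\Big(\Delta_J(\theta^*)+\max\{0,-G_J(\ln p)\}\Big),$$

where the sum is over all splits. Lemma 6, (26), and the inequalities of Jensen and Schwarz give

$$\mathsf Ee^{cN\epsilon(\theta^*)}\le e^{Cr}. \tag{29}$$

In particular, $\Gamma$ is almost surely finite.

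*Passage to the limit.* Every $w\in\mathcal H$ with $\int e^wdQ<\infty$ has the form $\ln p_\theta+\ln\int e^wdQ$. Hence $G(w)\le\Gamma+\ln\int e^wdQ$. By concavity of $G$, for $0<\lambda<1$,

$$\int p_{\theta'}^{1-\lambda}p_\theta^\lambda\,dQ\ge\exp\{-(1-\lambda)\epsilon(\theta')-\lambda\epsilon(\theta)\}. \tag{30}$$

Choose $\theta_j$ with $\epsilon(\theta_j)\le4^{-j}$. Taking $\lambda=1/2$ in (30) gives $H^2(P_{\theta_j},P_{\theta_{j+1}})\le2\cdot4^{-j}$. Therefore $p_{\theta_j}$ converges, almost everywhere and in $L_1(Q)$, to a probability density $\overline p$.

Let $F$ be the set on which $\ln p_{\theta_j}$ has a finite limit. These functions are linear functionals of $(1,T)$. A sequence of linear functionals converges on a linear subspace, and its limit there is linear. Hence $\overline p=e^{\overline v}\mathbf 1_F$ almost everywhere, for some $\overline v\in\mathcal H$.

Take $\theta'=\theta_j$ and $\theta=\theta^*$ in (30) and let $j\to\infty$. We obtain

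$$\int\frac{1-(p/\overline p)^\lambda}\lambda\,d\overline P\le\epsilon(\theta^*).$$

As $\lambda\downarrow0$, monotone convergence gives $I(\overline P,P)\le\epsilon(\theta^*)$. Now (5) follows from (29). □

## References

Agrawal, R. (2020) *Finite-sample concentration of the multinomial in relative entropy*, IEEE Trans. Inform. Theory 66; arXiv:1904.02291.

Baraud, Y. and Birgé, L. (2018) *Rho-estimators revisited: general theory and applications*, Ann. Statist. 46; arXiv:1605.05051.

Baraud, Y., Birgé, L. and Sart, M. (2017) *A new method for estimation and model selection: ρ-estimation*, Invent. Math. 207, pp. 425-517.

Barron, A. R., Györfi, L. and van der Meulen, E. C. (1992) *Distribution estimation consistent in total variation and in two types of information divergence*, IEEE Trans. Inform. Theory 38, pp. 1437-1454.

Barron, A. R. and Sheu, C.-H. (1991) *Approximation of density functions by sequences of exponential families*, Ann. Statist. 19, pp. 1347-1369.

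Berlinet, A., Vajda, I. and van der Meulen, E. C. (1998) *About the asymptotic accuracy of Barron density estimates*, IEEE Trans. Inform. Theory 44, pp. 999-1009.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*, Oxford University Press, Oxford.

Chowdhury, S. R., Saux, P., Maillard, O. and Gopalan, A. (2023) *Bregman deviations of generic exponential families*, Proc. Mach. Learn. Res. 195, pp. 394-449.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015) *Uniform sampling for matrix approximation*, Proc. Innovations in Theoretical Computer Science, pp. 181-190.

Csiszár, I. (1967) *Information-type measures of difference of probability distributions and indirect observations*, Studia Sci. Math. Hungar. 2, pp. 299-318.

Csiszár, I. (1984) *Sanov property, generalized I-projection and a conditional limit theorem*, Ann. Probab. 12, pp. 768-793.

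Csiszár, I. and Matúš, F. (2003) *Information projections revisited*, IEEE Trans. Inform. Theory 49, pp. 1474-1490.

Devroye, L. and Lugosi, G. (2001) *Combinatorial Methods in Density Estimation*, Springer, New York.

Györfi, L., Liese, F., Vajda, I. and van der Meulen, E. C. (1998) *Distribution estimates consistent in χ²-divergence*, Statistics 32, pp. 31-57.

Hobza, T. (n.d.) *On the consistency in divergence for a class of nonparametric distribution estimates*, Institute of Information Theory and Automation, Prague.

Kamath, S., Orlitsky, A., Pichapati, D. and Suresh, A. T. (2015) *On learning distributions from their samples*, Proc. Mach. Learn. Res. 40, pp. 1066-1100.

Kolmogorov, A. N. (1950) *Unbiased estimates*, Izv. Akad. Nauk SSSR Ser. Mat. 14, pp. 303-326.

Le Priol, R., Kunstner, F., Scieur, D. and Lacoste-Julien, S. (2021) *Convergence rates for the MAP of an exponential family and stochastic mirror descent – an open problem*, arXiv:2111.06826.

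Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields 113, pp. 221-253.

Liang, T., Rakhlin, A. and Sridharan, K. (2015) *Learning with square loss: localization through offset Rademacher complexity*, Proc. Mach. Learn. Res. 40, pp. 1260-1285.

Maillard, O.-A. (2017) *Boundary crossing for general exponential families*, Proc. Mach. Learn. Res. 76, pp. 151-184.

Portnoy, S. (1988) *Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity*, Ann. Statist. 16, pp. 356-366.
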